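# How Fast Can First-Order Methods Converge to a Density Ridge? Tight Bounds for Euclidean and Directional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace constrained mean shift algorithm converges linearly to a density ridge, but each of its iterations diagonalizes a Hessian. This paper determines how much of that rate survives when only gradients and Hessian–vector products are available. In high ambient dimension, the number of queries necessary and sufficient to locate a nearby point of an order-$d$ ridge to accuracy $\epsilon$ is of order $\log(1/\epsilon)\cdot\log(1+\min\{d,\log(1/\epsilon)\})$. In particular, no first-order method converges linearly at a rate independent of the dimensions, and the optimal dimension-free complexity is $\log(1/\epsilon)\log\log(1/\epsilon)$. The lower bound holds for all randomized methods and for densities that are locally strongly concave cubic polynomials. The same complexity is obtained for directional densities.

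## 1. Introduction

Density ridges describe the curves and surfaces along which a distribution concentrates (Eberly, 1996; Genovese et al., 2014). Let $p$ be a density on $\mathbb R^D$ whose Hessian $\nabla\nabla p(x)$ has eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_D(x)$. Let $U_d(x)$ be the projection onto the span of the last $D-d$ eigenvectors. The principal gradient and the order-$d$ ridge are
$$G_d(x)=U_d(x)\nabla p(x),\qquad R_d=\{x:G_d(x)=0,\ \lambda_{d+1}(x)<0\}.$$
The standard way to move a point onto the ridge is the subspace constrained mean shift (SCMS) algorithm of Ozertem and Erdogmus (2011). Zhang and Chen (2021) recast it as subspace constrained gradient ascent (SCGA) and proved that it converges linearly, both in $\mathbb R^D$ and on the sphere $\Omega_q$.

Their theorem resembles the linear convergence of gradient ascent to a mode, except that an SCGA iteration needs a spectral decomposition. One would like to obtain the same convergence from gradients alone. Zhang and Chen suggest in their discussion that ridge finding is inherently harder than gradient ascent, but to our knowledge no lower bound separates the two tasks. Known results for quadratics give $\Omega(\log(1/\epsilon))$ queries. Replacing each spectral decomposition by a polynomial filter gives $O(\log^2(1/\epsilon))$ queries. We show that neither order is the dimension-free complexity.

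*Main Results.* Write $\ell=\log(1/\epsilon)$.

- Every randomized method using values, gradients and Hessian–vector products needs
$$\Omega\big(\ell\,\log(1+\min\{d,\ell\})\big)$$
queries to come within $\epsilon$ of a nearby ridge point, once $D\ge d+\ell^{10}$ (Theorem 3.3). The condition number is an absolute constant, and the method may choose which nearby ridge point to approximate.
- A deterministic multirate SCGA algorithm attains this bound in every dimension, using gradients only (Theorem 3.2).
- The upper bound carries over to $\Omega_q$, and the lower bound carries over to small spherical caps (Theorem 4.1). In both settings the dimension-free complexity is $\Theta(\ell\log\ell)$.

*Other Related Literature.* Ghassabeh, Linder and Takahara (2013) proved the ascending property of SCMS. Qiao and Polonik (2021) showed that it can miss parts of a ridge and proposed alternatives. Qiao (2026) identified the part that it recovers and proved uniform R-linear convergence through geometric decay of the principal gradient. Our Proposition 3.1 is an inexact version of that argument. These works use exact eigenspaces.

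Applying a fixed spectral projection without computing eigenvectors was studied by Frostig et al. (2016), Allen-Zhu and Li (2017), and Jin and Sidford (2019). Updating expensive terms less often is the idea behind gradient sliding (Lan, 2016) and relaxed multiplication (van der Hoeven, 2002). Our algorithm combines these two ideas.

Oracle lower bounds go back to Nemirovsky and Yudin (1983). For randomized matrix–vector methods, see Simchowitz, El Alaoui and Recht (2018), Braverman et al. (2020), and Dereziński, Epperly and Meyer (2026). From this literature we borrow the conditioning of a random matrix on adaptive queries. Its bounds for eigenvectors do not transfer to ridges, since a ridge point can be found without computing any eigenvector. Our summation over scales is modeled on the information transfer method of Pătraşcu and Demaine (2006) for data structures.

*Outlines and Notations.* Section 2 gives the query model and two standard tools. Sections 3 and 4 treat Euclidean and directional densities, and Section 5 discusses the scope of the results. Proofs are in the appendices. Vector norms are Euclidean, and norms of matrices and derivative tensors are operator norms. We assume $1\le d<D$, and $B$ is the closed unit ball centered at the initial point $0$. For subspaces $W\subset V$, we write $V\ominus W=V\cap W^\perp$.

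## 2. Preliminaries

### 2.1. First-Order Methods

A *query* is a pair $(x,z)\in\mathbb R^D\times\mathbb R^D$. Its answer is
$$p(x),\qquad \nabla p(x),\qquad \nabla\nabla p(x)z.$$
A *first-order method* makes at most $N$ adaptive queries and returns a point $\hat x$. It may use randomness and unlimited exact computation. It is *$\epsilon$-accurate* on a class if, for every $p$ in the class,
$$\mathbb P\big(\operatorname{dist}(\hat x,R_d\cap B)\le\epsilon\big)\ge 1/2 .$$
The restriction to $B$ reflects the purpose of SCMS, which is to find the ridge near the initial point. Without it, a method could return a distant mode.

### 2.2. Polynomial Approximation and Gaussian Matrices

**(T1)** Let $K\subset\mathbb C$ be compact with connected complement, and let $O\supset K$ be open. There are $C,c>0$ such that every bounded holomorphic $\varphi$ on $O$ is within $Ce^{-cm}\sup_O|\varphi|$, uniformly on $K$, of a polynomial of degree at most $m$.

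This is the Bernstein–Walsh theorem (Ransford, 1995, Theorem 6.3.1). The uniform boundedness principle makes $C$ independent of $\varphi$. Our sets and functions are symmetric under conjugation, so the polynomials can be taken real.

**(T2)** A $\mathrm{GOE}(M)$ matrix $T$ is symmetric, with independent centered Gaussian entries of variance $1/M$ above the diagonal and $2/M$ on it. Its law is orthogonally invariant, and $\mathbb P(\|T\|>3)\le2e^{-M/4}$. An $m\times k$ standard Gaussian matrix with $m\ge k$ has least singular value at least $\sqrt m-\sqrt k-a$ with probability at least $1-e^{-a^2/2}$. See Davidson and Szarek (2001, Theorems II.11 and II.13).

## 3. Query Complexity of Ridge Finding With Euclidean Data

### 3.1. Assumptions and Stability of the SCGA Algorithm

Multiplying $p$ by a known positive constant changes neither its ridge nor the information in a query. We use this freedom to scale the eigengap to one. For known constants $L\ge1$ and $\theta\in[-L,-1]$, we assume the following.

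- **(B1)** (*Differentiability*) $p$ is $C^3$ near $B$, and $\|\nabla p\|,\|\nabla\nabla p\|,\|\nabla^3p\|\le L$ on $B$.
- **(B2)** (*Eigengap*) $\lambda_{d+1}\le\theta$ and $\lambda_d\ge\theta+1$ on $B$.
- **(B3)** (*Path Smoothness*) $\|\nabla p\|\,\|\nabla^3p\|\le1/2$ on $B$.
- **(B4)** (*Initialization*) $\|G_d(0)\|\le1/16$.

Conditions (B1–3) are local, dimension-free counterparts of conditions (A1–3) of Zhang and Chen (2021). Condition (B2) also tells the method where the gap is.

**Proposition 3.1 (Inexact SCGA).** *Assume (B1–4). Let $0<\eta\le L^{-2}$, $\Upsilon=1-\eta/8$, $x^{(0)}=0$ and*
$$x^{(s+1)}=x^{(s)}+\eta\big(G_d(x^{(s)})+e_s\big).$$
*If $\|e_s\|\le\Upsilon^s/(256L)$ for all $s<t$, then for all $s\le t$,*
$$\|G_d(x^{(s)})\|\le\frac{\Upsilon^s}{16},\qquad \sum_{j=s}^{t-1}\|x^{(j+1)}-x^{(j)}\|\le\frac45\Upsilon^s .$$
*If the error bound holds for all $s$, there is $x^*\in R_d\cap B$ with $\|x^{(t)}-x^*\|\le\Upsilon^t$ for all $t$.*

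Exact SCGA therefore needs $O(\ell)$ iterations, whatever $d$ and $D$ are.

### 3.2. A Multirate SCGA Algorithm

Let $I_-=[-L,\theta]$ and $I_+=[\theta+1,L]$. Let $O_\pm\subset\mathbb C$ be their open $1/3$-neighborhoods, and let $K$ be the closed $1/4$-neighborhood of $I_-\cup I_+$. Apply (T1) with $O=O_-\cup O_+$ to the indicator function of $O_-$. This gives polynomials $\pi_m$, and we set
$$G^{[m]}(x)=\pi_m(\nabla\nabla p(x))\nabla p(x).$$
For a large integer constant $m_0$, put $m_i=2^im_0$ and $i_*=\lceil\log_2(d+1)\rceil$. Then $G_d=\sum_{i=0}^{i_*}\Delta_i$, where
$$\Delta_0=G^{[m_0]},\qquad \Delta_i=G^{[m_i]}-G^{[m_{i-1}]}\quad(0<i<i_*),\qquad \Delta_{i_*}=G_d-G^{[m_{i_*-1}]}.$$
The higher levels cost more to evaluate, but they vary more slowly.

**Algorithm 1.** Start at $x^{(0)}=0$ with stored vectors $\hat\Delta_i=0$. For $t=0,1,\dots$:

1. Replace $\hat\Delta_0$ by an approximation of $\Delta_0(x^{(t)})$.
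2. If $t>0$, do the same for every level $1\le i\le i_*$ such that $2^i$ divides $t$.
3. Set $x^{(t+1)}=x^{(t)}+L^{-2}\sum_i\hat\Delta_i$.

Appendix A specifies the approximations. At level $i$ they use at most $3m_i$ gradients.

**Theorem 3.2 (Upper Bound).** *Assume (B1–4). There are $m_0$ and $C$, depending only on $L$ and $\theta$, such that Algorithm 1 converges to a point $x^*\in R_d\cap B$ with*
$$\|x^{(t)}-x^*\|\le\Big(1-\frac1{8L^2}\Big)^t,$$
*and its first $t$ iterations use at most $Ct\log(1+\min\{d,t\})$ gradients.*

### 3.3. A Matching Lower Bound

Let $\mathcal P_{d,D}$ be the class of functions on $\mathbb R^D$ satisfying (B1–4) with $L=20$ and $\theta=-7/2$.

**Theorem 3.3 (Lower Bound).** *There are absolute constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, $d\ge1$ and $D\ge d+\ell^{10}$, every $\epsilon$-accurate first-order method on $\mathcal P_{d,D}$ has*
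$$N\ge c\,\ell\,\log(1+\min\{d,\ell\}).$$
*This remains true if $p$ is a known multiple of a smooth, compactly supported probability density, and $p$ equals on $B$ a strongly concave polynomial of degree at most three.*

The main case is $d_0\le d\le\ell$, where $d_0$ is a large absolute constant. Put $M=D-d$ and write $x=(u,v)\in\mathbb R^d\times\mathbb R^M$. The hard instance is
$$P(u,v)=g^Tu-\tfrac12u^TAu+b^Tv-\tfrac12v^T\Lambda v+\frac\delta2\sum_{j=1}^du_j\,v^TT_jv. \tag{1}$$
Its ingredients are as follows.

- $g=6d^{-1/2}(1,\dots,1)$, and $b$ is a fixed vector of norm $1/20$.
- $A$ is diagonal with entries $1+j/d$ for $1\le j\le d$.
- $\mathbb R^M$ is split into $s=d^3$ coordinate blocks of size at least $\lfloor M/s\rfloor$, with projections $E_i$. We set $\Lambda=\sum_{i=1}^s\mu_iE_i$ with $\mu_i=4+2i/s$.
- $\delta=e^{-\sqrt d}$, and $T_1,\dots,T_d$ are independent $\mathrm{GOE}(M)$ matrices. Only these matrices are unknown to the method.

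The ridge equations involve all $d$ vectors $T_jv$, with weights given by a Cauchy matrix. A query reveals only two combinations of such vectors. We record what remains unknown in a quadratic form $Q_t$, and we show that it stays comparable to the current squared error at many scales at once. The following lemma turns this into a query bound.

**Lemma 3.4 (Rank-One Descent of Quadratic Forms).** *Let $Q_0\succeq\dots\succeq Q_n\succeq0$ be quadratic forms on a Euclidean space, with $\operatorname{rank}(Q_{t-1}-Q_t)\le1$. Let $r_0\ge\dots\ge r_n\ge0$ with $r_0>0$. Let $\kappa\ge1$ and $2\le J_0\le J_1$, where $J_0$ is an integer. Assume that:*

*(a) $Q_t(a)\ge r_t^2\|a\|^2$ for all $t$ and $a$;*

*(b) for each integer $J\in[J_0,J_1]$, there is a $J$-dimensional subspace $\mathcal E_J$ on which $Q_t(a)\le e^{\kappa J}r_t^2\|a\|^2$ for all $t$.*

*If $r_n^2\le e^{-\ell}r_0^2$ and $\ell\ge12\kappa J_1$, then*
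$$n\ge\frac{\ell}{96\kappa}\log_4\frac{J_1}{J_0}.$$

Lemma 3.4 is proved in Appendix B and Theorem 3.3 in Appendix C. The two theorems give the following corollary.

**Corollary 3.5.** *For $\epsilon\le\epsilon_0$ and $D\ge d+\ell^{10}$, the optimal number of queries on $\mathcal P_{d,D}$ is $\Theta(\ell\log(1+\min\{d,\ell\}))$. For fixed $d$, the best linear rate per query that is uniform in $D$ is therefore $\exp\{-\Theta(1/\log(1+d))\}$. Uniformly in $d$ and $D$, the optimal number of queries is $\Theta(\ell\log\ell)$.*

**Remark 3.1.** Degree three is necessary for the extra factor. If $p$ is quadratic with Hessian $H$, then $\varphi(H)\nabla p(0)\in R_d\cap B$, where $\varphi(\zeta)=-1/\zeta$ on $O_-$ and $\varphi=0$ on $O_+$. By (T1), this point can be approximated with $O(\ell)$ queries.

**Remark 3.2.** The hardness does not come from replacing the dimension-dependent inequalities of Zhang and Chen by (B3). Take $d=\lfloor\ell\rfloor$ and $D=d+\lceil\ell^{10}\rceil$ with $\ell$ large. Then the hard instances satisfy the inequalities in their (A2–3) throughout $B$, and the SCGA sequence from $0$ satisfies their (A4). See Appendix C.5.

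## 4. Query Complexity of Ridge Finding With Directional Data

For a density $f$ on $\Omega_q$, Zhang and Chen (2021) define the ridge $\underline R_d$ through the Riemannian gradient $\operatorname{grad}f$ and the Riemannian Hessian $\mathcal Hf$ on the tangent space. A query now returns $f(x)$, $\operatorname{grad}f(x)$ and $\mathcal Hf(x)z$.

Consider a cap of geodesic radius $\rho\le1$ around the initial point. Dilate the sphere by $1/\rho$, so that the cap becomes a geodesic ball $\underline B$ of radius one. On $\underline B$ we impose (B1–4) with covariant derivatives. A method must return a point within geodesic distance $\epsilon$ of $\underline R_d\cap\underline B$. On the original sphere, this means accuracy $\epsilon\rho$.

The directional version of Algorithm 1 takes each step with the exponential map and parallel transports the stored vectors along that step.

**Theorem 4.1.**

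*(a) For every $\rho\le1$, Theorem 3.2 holds for the directional algorithm, with geodesic distance and the same constants.*

*(b) There are absolute constants $c>0$ and $d_0$ with the following property. Let $L=20$, $\theta=-7/2$, $d_0\le d\le\ell$, $q\ge d+\ell^{10}$ and $\rho\le1/d$. Then every $\epsilon$-accurate first-order method needs at least $c\,\ell\log d$ queries, even on known multiples of smooth directional densities.*

Taking $d=\lfloor\ell\rfloor$ shows that the complexity, uniformly in $d$, $q$ and $\rho$, is again $\Theta(\ell\log\ell)$. The proof is in Appendix D.

## 5. Discussions

For well-conditioned problems in high dimension, the costs compare as follows.

| Target | Information per step | Number of steps |
|---|---|---|
| Mode of a strongly concave function | gradient | $\Theta(\ell)$ |
| Order-$d$ ridge | gradient and spectral projection | $O(\ell)$ |
| Order-$d$ ridge | gradient or Hessian–vector product | $\Theta(\ell\log(1+\min\{d,\ell\}))$ |

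The spectral decomposition in SCMS can thus be removed at a logarithmic price in $d$, and this price cannot be lowered.

The results have some limits. They concern black-box access in exact arithmetic, so the lower bound does not constrain an algorithm that reads the sample behind a kernel density estimator. The upper bound assumes that the location of the eigengap is known. We have not optimized the constants, the dependence on $L$, or the exponent in $D\ge d+\ell^{10}$. The directional lower bound is proved only for caps of radius at most $1/d$.

## Appendix A: Proofs of Proposition 3.1 and Theorem 3.2

Write $H=\nabla\nabla p$, $U=U_d$ and $G=G_d$. Constants in this appendix depend only on $L$ and $\theta$.

**Proof of Proposition 3.1.** We use induction on $s$. Suppose that $x=x^{(s)}$ satisfies $\|G(x)\|\le\Upsilon^s/16$. The step $w=\eta(G(x)+e_s)$ then has
$$\|w\|\le\eta\Upsilon^s/10\le1/(4L^2).$$
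Since $\sum_{j\ge s}\eta\Upsilon^j/10=\frac45\Upsilon^s$, these step bounds give the stated path length and keep the path in $B$.

Let primes denote derivatives along the segment from $x$ to $x+w$, parametrized by $[0,1]$. The Davis–Kahan theorem with gap one gives $\|U'\|\le\|H'\|\le\|\nabla^3p\|\,\|w\|$. Hence $\|U'\nabla p\|\le\|w\|/2$ by (B3), and $\|(UH)'\|\le2L^2\|w\|$ by (B1). Integrating $G'=U'\nabla p+UHw$ gives
$$\|G(x+w)-G(x)-U(x)H(x)w\|\le\tfrac12\|w\|+L^2\|w\|^2\le\tfrac34\|w\|.$$
On the range of $U$, the spectrum of $H$ lies in $[-L,-1]$. So $\|G+\eta UHG\|\le(1-\eta)\|G\|$, and
$$\|G(x+w)\|\le(1-\eta/4)\|G(x)\|+2\eta L\|e_s\|\le\Upsilon^{s+1}/16. \tag{2}$$
This closes the induction. If the error bound always holds, the iterates converge in $B$ to a zero of $G$, which is a ridge point by (B2). ∎

The next lemma allows the hierarchy to stop at level $i_*$.

**Lemma A.1.** *From the vectors $H^j\nabla p$, $0\le j\le m+d$, at a point of $B$, one can compute $G$ at that point with error at most $C(3L)^de^{-cm}\|G\|$. If these vectors are known to accuracy $\xi$, the error increases by at most $C'\xi$, where $C'$ depends only on $m,d,L,\theta$.*

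**Proof.** Among monic polynomials of degree $d$ with all roots in $I_+$, choose $\varpi$ to minimize $\|\varpi(H)\nabla p\|$. Comparing with $\prod_{j\le d}(\zeta-\lambda_j)$ gives
$$\|\varpi(H)\nabla p\|\le(2L)^d\|G\|.$$
Let $\varphi=1/\varpi$ on $O_-$ and $\varphi=0$ on $O_+$. Then $|\varphi|\le(3/2)^d$ and $G=\varphi(H)\varpi(H)\nabla p$. Replacing $\varphi$ by its approximation of degree $m$ from (T1) proves the first claim.

The coefficients of all polynomials involved are bounded in terms of $m,d,L,\theta$. Errors of size $\xi$ therefore change both the minimized norm and the output by at most a constant multiple of $\xi$. ∎

**Proof of Theorem 3.2.** By the Cauchy integral formula,
$$G-G^{[m]}=\frac1{2\pi\mathrm i}\oint_{\partial K}(\mathbf 1_{O_-}-\pi_m)(\zeta)\,(\zeta-H)^{-1}\nabla p\,d\zeta. \tag{3}$$
The resolvent has norm at most $4$ on $\partial K$. By (B1), both the supremum and the Lipschitz constant of (3) on $B$ are at most $Ce^{-cm}$. For $i\ge1$, the supremum and Lipschitz constant of $\Delta_i$ are thus at most
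$$\varepsilon_i=C_1e^{-cm_i/2},$$
where $C_1$ does not depend on $m_0$. Define $\varepsilon_0$ by the same formula.

Since $m_{i_*}\ge m_0d$, we can choose $m_0$, independently of $d$, so that Lemma A.1 with $m=m_{i_*}$ has error at most $\varepsilon_{i_*}\|G\|$, and so that
$$\sum_{i\ge0}3\varepsilon_i2^{2^i}\le1/(256L).$$

At a point with $\|x\|\le4/5$, the quotient $(\nabla p(x+hz)-\nabla p(x))/h$ is within $Lh\|z\|^2$ of $H(x)z$ for small $h>0$. Each successive vector $H^j\nabla p$ can therefore be obtained to any prescribed accuracy from one more gradient. When level $i$ is refreshed at time $s$, we take $h$ small enough that finite differences contribute an error of at most $\varepsilon_i\Upsilon^s$. At level $i_*$ we use Lemma A.1. A refresh costs at most $3m_i$ gradients. Its total error is at most $2\varepsilon_i\Upsilon^s$ whenever $\|G(x^{(s)})\|\le\Upsilon^s$.

We now verify the hypothesis of Proposition 3.1, with $\eta=L^{-2}$, by induction on $t$. Suppose it holds before time $t$, and consider level $i$ after the refreshes at time $t$.

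- If the level has never been refreshed, then $i\ge1$ and $t<2^i$. Its error is at most $\varepsilon_i$.
- Otherwise its last refresh was at a time $s>t-2^i$. The path since then has length at most $\Upsilon^s$, so its error is at most $3\varepsilon_i\Upsilon^s$.

In both cases the error is at most $3\varepsilon_i\Upsilon^{t-2^i}\le3\varepsilon_i2^{2^i}\Upsilon^t$. Summing over $i$ gives $\|e_t\|\le\Upsilon^t/(256L)$, as required.

In the first $t$ iterations, level $i$ is refreshed at most $\lfloor t/2^i\rfloor$ times. The total cost is at most $3m_0t(1+\min\{i_*,\log_2t\})$. ∎

## Appendix B: Proof of Lemma 3.4

*Step 1: a subadditive substitute for rank.* For positive definite forms $Q\succeq Q'$, let $\omega_1\ge\omega_2\ge\dots\ge0$ be the logarithms of the eigenvalues of $Q$ relative to $Q'$. For $\sigma>0$, put
$$\Psi_\sigma(Q,Q')=\sum_i\min\{1,\omega_i/\sigma\}\le\operatorname{rank}(Q-Q').$$
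We claim the following multiplicative analogue of Rotfel'd's inequality:
$$\Psi_\sigma(Q,Q'')\le\Psi_\sigma(Q,Q')+\Psi_\sigma(Q',Q'')\qquad(Q\succeq Q'\succeq Q''\succ0). \tag{4}$$

For a subspace $Y$, let $h_Y(Q,Q')=\log\det(Q|_Y)-\log\det(Q'|_Y)$. By Cauchy interlacing, the minimum of $h_Y$ over subspaces of codimension $j$ is $\sum_{i>j}\omega_i$. Hence
$$\Psi_\sigma(Q,Q')=\min_Y\big\{\operatorname{codim}Y+h_Y(Q,Q')/\sigma\big\}.$$
Interlacing and $Q\succeq Q'$ also show that $h_Y$ cannot increase when $Y$ shrinks. Moreover, $h_Y(Q,Q'')=h_Y(Q,Q')+h_Y(Q',Q'')$. Taking $Y$ to be the intersection of minimizers for the two pairs on the right proves (4).

*Step 2: indexing by accuracy.* Since $J_0\ge2$, the form $Q_{t-1}-Q_t$ vanishes at a nonzero vector of $\mathcal E_{J_0}$. By (a) and (b),
$$r_{t-1}^2\le e^{\kappa J_0}r_t^2 .$$
In particular, every $r_t$ is positive and every $Q_t$ is positive definite.

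For $\xi\in[0,\ell]$, let $Q^\xi$ be $Q_t$ at the first $t$ with $r_t^2\le e^{-\xi}r_0^2$. At this time $r_t^2\ge e^{-\xi-\kappa J_0}r_0^2$. Fix an integer $J\in[J_0,J_1]$ and put $k=e^{\kappa J}\ge e^2$. The form $Z^\xi=e^{\xi+\kappa J_0}r_0^{-2}Q^\xi$ satisfies
$$Z^\xi(a)\ge\|a\|^2\ \text{ for all }a,\qquad Z^\xi(a)\le k^2\|a\|^2\ \text{ on }\mathcal E_J.$$

*Step 3: the contribution of one window.* For $a\in\mathcal E_J$ and $a'\perp\mathcal E_J$, define $\bar Z^\xi(a+a')=\|a\|^2+Z^\xi(a')$. We have $\|a\|\le\sqrt{Z^\xi(a+a')}$. The triangle inequality then gives
$$\sqrt{Z^\xi(a+a')}\le k\|a\|+\sqrt{Z^\xi(a')},\qquad \sqrt{Z^\xi(a')}\le(1+k)\sqrt{Z^\xi(a+a')}.$$
Therefore $k^{-3}\bar Z^\xi\preceq Z^\xi\preceq k^3\bar Z^\xi$.

The forms $\bar Z^\xi$ and $\bar Z^{\xi+w}$ are block diagonal and agree on $\mathcal E_J$. They have relative eigenvalue $1$ with multiplicity at least $J$. By the min–max principle, at least $J$ of the numbers $\omega_i$ for the pair $(Q^\xi,Q^{\xi+w})$ lie within $6\kappa J$ of $w$.

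Take $w=12\kappa J$. These $J$ numbers then lie in $[w/2,3w/2]$, so each contributes $1$ to $\Psi_{w/2}$ and at most $3/4$ to $\Psi_{2w}$. Every other term is nonincreasing in $\sigma$. Thus
$$\Psi_{w/2}(Q^\xi,Q^{\xi+w})\ge\Psi_{2w}(Q^\xi,Q^{\xi+w})+J/4. \tag{5}$$

*Step 4: summing over scales.* Let $I=\lfloor\log_4(J_1/J_0)\rfloor$ and $w_i=12\kappa4^iJ_0$ for $0\le i\le I$. Let $\ell'$ be the largest multiple of $w_I$ not exceeding $\ell$. Since $w_I\le\ell$, we have $\ell'\ge\ell/2$. Define
$$S_i(\sigma)=\sum_{j=0}^{\ell'/w_i-1}\Psi_\sigma\big(Q^{jw_i},Q^{(j+1)w_i}\big).$$
The rank bound gives $n\ge S_0(w_0/2)$. Inequality (5) gives
$$S_i(w_i/2)\ge S_i(2w_i)+\frac{\ell'}{48\kappa}.$$
For $i<I$, inequality (4) gives $S_i(2w_i)\ge S_{i+1}(w_{i+1}/2)$, because $2w_i=w_{i+1}/2$. Chaining these bounds yields $n\ge(I+1)\ell'/(48\kappa)$, which proves the lemma. ∎

## Appendix C: Proof of Theorem 3.3

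Constants in this appendix are absolute. We may assume $N\le\ell^2$, since otherwise there is nothing to prove.

### C.1. What the Queries Reveal

Let $T_1,\dots,T_k$ be independent $\mathrm{GOE}(M)$ matrices. We will use $k=d$ and $k=1$. Define the linear map
$$\mathcal T:\mathbb R^k\otimes\mathbb R^M\to\mathbb R^M,\qquad\mathcal T(a\otimes y)=\sum_ja_jT_jy .$$
A *probe* chooses $y,y'\in\mathbb R^M$ and $w\in\mathbb R^k\otimes\operatorname{span}(y,y')$. It receives $\mathcal Tw$ and the restrictions of all the bilinear forms $T_j$ to $\operatorname{span}(y,y')$.

A query to (1) at $(u,v)$ in direction $(\phi,z)$ is answered by two probes. Both have $y=v$ and $y'=z$, and their tensors are $u\otimes v$ and $\phi\otimes v+u\otimes z$.

We therefore consider $n=2N$ adaptive probes $(y_t,y_t',w_t)$. They are followed by an output $\hat v$, which we also denote by $y_{n+1}=y'_{n+1}$. For $0\le t\le n$, define:

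- $W_t=\operatorname{span}(w_1,\dots,w_t)$;
- $F_t$, the smallest subspace invariant under $E_1,\dots,E_s$ that contains $b$, the vectors $y_j,y_j'$ for $j\le t+1$, and the vectors $\mathcal Tw_j$ for $j\le t$;
- $\Pi_t$, the projection onto $F_t^\perp$.

The spaces $W_t$ and $F_t$ increase with $t$. They are determined by the first $t$ answers and the method's random seed. Also,
$$\dim E_iF_t\le3(t+1),\qquad \mathcal TW_t\subset F_t,\qquad W_t\subset\mathbb R^k\otimes F_{t-1}\quad(t\ge1).$$

**Lemma C.1.** *If $M\ge C_0ks^2(n+1)$ for a large constant $C_0$, then with probability at least $0.9$ we have $\max_j\|T_j\|\le3$ and*
$$\|E_i\Pi_t\mathcal Tw\|\ge\frac{\|w\|}{2\sqrt s}\qquad\text{for all }t\le n,\ i\le s,\ w\in(\mathbb R^k\otimes F_t)\ominus W_t. \tag{6}$$

**Proof.** Fix the seed. Each answer is a linear function of the Gaussian vector $(T_j)$, with coefficients determined by earlier answers. Condition successively on the first $t$ answers. Any family of linear functionals that is determined by these answers, and is uncorrelated with the revealed functionals, retains its unconditional law.

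For a fixed subspace $F$, the $F^\perp\times F$ blocks of the $T_j$ have independent $N(0,1/M)$ entries in orthonormal bases. They are independent of the $F\times F$ blocks. The revealed functionals involve only the $F_t\times F_t$ blocks and the restriction of $\Pi_t\mathcal T$ to $W_t$. Conditionally on the first $t$ answers, the map in (6) is therefore a matrix with independent $N(0,1/M)$ entries.

Its target $E_iF_t^\perp$ has dimension at least $\lfloor M/s\rfloor-3(n+1)\ge M/(2s)$. Its domain has dimension at most $3ks(n+1)\le M/(100s)$. Apply (T2) with $a=0.1\sqrt{M/s}$, noting that $2^{-1/2}-0.2>1/2$. The total failure probability is at most
$$s(n+1)e^{-M/(200s)}+2ke^{-M/4}\le0.1 .\qquad ∎$$

In our applications $ks^2(n+1)\le3\ell^9$ and $M\ge\ell^{10}$, so the lemma applies when $\ell$ is large. Our instances belong to $\mathcal P_{d,D}$ whenever $\max_j\|T_j\|\le3$. For an accurate method, success and the event of Lemma C.1 occur together with probability at least $0.45-0.1>0$. In each case below, **we fix one such realization**. The rest of the argument is deterministic.

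### C.2. Bounded Ridge Dimension

For $d<d_0$, take $k=s=1$ and
$$P(u,v)=-\tfrac12\|u\|^2+b^Tv-\tfrac52\|v\|^2+\tfrac1{20}v^TT_1v .$$
If $\|T_1\|\le3$, this function is strongly concave and belongs to $\mathcal P_{d,D}$. A query again costs two probes. All ridge points have the same component $v$, which solves $5v=b+T_1v/10$. In particular $\|v\|\ge1/120$.

Let $r_t=\|\Pi_tv\|$. Since $\Pi_tT_1v=50\Pi_tv$, we have $\|\Pi_tT_1(v-\Pi_tv)\|\le53r_t$. The map $\Pi_tT_1$ vanishes on $W_t$, so (6) gives
$$\operatorname{dist}(v,W_t)\le107r_t .$$
For $t<n$ we have $W_{t+1}\subset F_t$, and hence $r_t\le\operatorname{dist}(v,W_{t+1})$. Finally, $r_n\le\epsilon$ because $\hat v\in F_n$. Thus $\|v\|\le107^{n+1}\epsilon$ and $N\ge c\ell$. This is the required bound for $d<d_0$.

### C.3. The Main Case $d_0\le d\le\ell$

Use (1) and put $\tau=9\delta\sqrt d$. We have $\delta\|\mathcal T\|\le\tau$, and the first three derivatives of the cubic term have norm at most $\tau$ on $B$. Every fixed power of $d$ times $\tau$ tends to zero as $d\to\infty$. Below, $o(1)$ refers to this limit, uniformly in all other quantities.

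On $B$, the Hessian of $P$ is within $\tau$ of $H_0=-\operatorname{Diag}(A,\Lambda)$, and $\|\nabla P\|\le13$. Also $G_d(0)=(0,b)$. For large $d_0$, it follows that $P\in\mathcal P_{d,D}$ and that $P$ is strongly concave on $B$.

Let $x^*=(u,v)\in R_d\cap B$ be within $\epsilon$ of the output. Put $r_t=\|\Pi_tv\|$. This sequence is nonincreasing, and $r_n\le\epsilon$.

*Step 1: the ridge equations.* Let $-\alpha_1,\dots,-\alpha_d$ be the top eigenvalues of the Hessian at $x^*$, with unit eigenvectors $\psi_j=(\phi_j,z_j)$. Then
$$|\alpha_j-1-j/d|\le\tau,\qquad \|(H_0+\alpha_j)\psi_j\|\le\tau.$$
The top eigenvalues of $H_0$ are $1/d$ apart. After a choice of sign, $\psi_j$ is therefore within $Cd\tau$ of the $j$th coordinate vector.

Because $x^*$ is a ridge point, $\nabla P(x^*)=\sum_j\gamma_j\psi_j$ for some $\gamma\in\mathbb R^d$. On the other hand, $\nabla P(x^*)=(g-Au,\ b-\Lambda v)+o(1)$. Since $d^{3/2}\tau=o(1)$, we obtain $\gamma=g-Au+o(1)$ and $\Lambda v=b+o(1)$. Hence
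$$|\alpha_j-1-j/d|\le\frac1{4d},\qquad \big\|[\phi_1,\dots,\phi_d]-I_d\big\|\le\frac12,\qquad \|\gamma-g\|\le3,\qquad \|v\|\ge\frac1{200}. \tag{7}$$
The last $M$ coordinates of the eigenvector and gradient equations read
$$(\Lambda-\alpha_j)z_j=\delta\mathcal T(\phi_j\otimes v+u\otimes z_j)+\sigma_jv, \tag{8}$$
$$\sum_j\gamma_jz_j=b-\Lambda v+\delta\mathcal T(u\otimes v)+\sigma_0v. \tag{9}$$
Here all $\sigma_j$ are zero. For use on the sphere, we assume from now on only that $|\sigma_j|\le1$.

Choose a unit vector $\nu\in\mathbb R^d$ with $u\in\mathbb R\nu$. Define
$$Q_t(a)=\operatorname{dist}\big(a\otimes v,\ W_t+\nu\otimes\mathbb R^M\big)^2,\qquad a(\mu)=\sum_j\frac{\gamma_j\phi_j}{\mu-\alpha_j}.$$
Steps 2–4 prove that
$$\sqrt{Q_t(a(\mu))}\le Cd^2\delta^{-1}r_t\qquad(0\le t\le n,\ 4\le\mu\le6). \tag{10}$$

*Step 2: projection onto $F_t^\perp$.* Fix $t$ and omit it from the notation. Let $\Pi'=I_M-\Pi$. Let $\Gamma$ be the restriction of $\delta\Pi\mathcal T$ to $\mathbb R^d\otimes F$. It vanishes on $W$ and has norm at most $\tau$. Let $S$ be the compression of $\Lambda-\delta\sum_ju_jT_j$ to $F^\perp$. The space $F^\perp$ is invariant under $\Lambda$, and $\|S-\Lambda|_{F^\perp}\|\le\tau$. Put
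$$\xi_0=u\otimes\Pi'v,\qquad \xi_j=\phi_j\otimes\Pi'v+u\otimes\Pi'z_j .$$
Applying $\Pi$ to (8) and (9), and using $\Pi b=0$, gives
$$(S-\alpha_j)\Pi z_j=\Gamma\xi_j+O(r),\qquad\sum_j\gamma_j\Pi z_j=\Gamma\xi_0+O(r).$$
Now $\|(S-\alpha_j)^{-1}\|\le1$ and $\sum_j|\gamma_j|\le9\sqrt d$. Therefore
$$X:=\sum_j\gamma_j(S-\alpha_j)^{-1}\Gamma\xi_j-\Gamma\xi_0\quad\text{satisfies}\quad\|X\|\le C\sqrt d\,r. \tag{11}$$

*Step 3: a rational function.* Let $\bar\xi_j$ be the projection of $\xi_j$ onto $(\mathbb R^d\otimes F)\ominus W$. Define
$$\mathcal R(\zeta)=\sum_j\frac{\gamma_j\bar\xi_j}{\zeta-\alpha_j}-\bar\xi_0,\qquad m=\max_{[4,6]}\|\mathcal R\|.$$
We claim that $\|\mathcal R\|\le e^6m$ on the closed complex $h$-neighborhood $\mathcal N$ of $[4,6]$, where $h=1/(4d^2)$.

Substitute $\zeta=5+(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. The poles become real points $\omega_j$ with $|\omega_j|>4$. The function
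$$\mathcal R\cdot\prod_j\frac{\omega-\omega_j}{1-\omega_j\omega}$$
is holomorphic for $|\omega|\ge1$, including at infinity. Its norm is at most $m$ on the unit circle, and so everywhere outside it by the maximum principle. For $1\le|\omega|\le1+1/d$,
$$\Big|\frac{1-\omega_j\omega}{\omega-\omega_j}\Big|^2=1+\frac{(|\omega|^2-1)(\omega_j^2-1)}{|\omega-\omega_j|^2}\le1+\frac{12}d .$$
Thus $\|\mathcal R\|\le e^6m$ on the image of this annulus. That image is the filled ellipse with foci $4$ and $6$ and focal sum $2+1/(d(d+1))\ge2+2h$. It contains $\mathcal N$, which proves the claim.

Cauchy's estimate now gives $\|\mathcal R'\|\le Cd^2m$ on $[4,6]$. Every point of this interval is within $2/d^3$ of some $\mu_i$. Hence
$$\max_i\|\mathcal R(\mu_i)\|\ge m/2. \tag{12}$$

*Step 4: proof of (10).* Since $\tau\le h/2$, the spectrum of $S$ lies inside $\mathcal N$, and
$$X=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal N}(\zeta-S)^{-1}\Gamma\mathcal R(\zeta)\,d\zeta .$$
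Replacing $S$ by $\Lambda$ in this integral gives $X_0=\sum_iE_i\Gamma\mathcal R(\mu_i)$. On the contour, the two resolvents differ by at most $2\tau/h^2$. Consequently
$$\|X-X_0\|\le Cd^4\tau^2m\le Cd^5\delta^2m .$$
The summands of $X_0$ are orthogonal, so (6) and (12) give $\|X_0\|\ge\delta m/(4d^{3/2})$. For large $d_0$ we obtain $\|X\|\ge\delta m/(8d^{3/2})$. By (11), $m\le Cd^2r/\delta$.

For $\mu\in[4,6]$, the vector $\mathcal R(\mu)$ equals $a(\mu)\otimes\Pi'v$ modulo $W+\nu\otimes\mathbb R^M$. Hence $\sqrt{Q(a(\mu))}\le m+\|a(\mu)\|r$. By (7), $\|a(\mu)\|\le C$. This proves (10).

*Step 5: the subspaces $\mathcal E_J$.* Call an index $j$ *good* if $|\gamma_j|\ge d^{-1/2}$. Since $\|\gamma-g\|\le3$, at most $9d/25$ indices are not good.

Fix an integer $J$ with $\sqrt d\le J\le d/4$. Choose a set $\mathcal J$ of $J+1$ good indices with consecutive gaps at least $\lfloor d/(2(J+1))\rfloor\ge d/(4(J+1))$. By (7), the numbers $\alpha_j$ for $j\in\mathcal J$ are at least $1/(16J)$ apart. So are the points $\zeta_l=4+l/J$ for $0\le l\le J$.

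The Cauchy matrix $\big(1/(\zeta_l-\alpha_j)\big)$, with $j\in\mathcal J$ and $0\le l\le J$, is invertible. The entries of its inverse have absolute values (Schechter, 1959)
$$\frac{\prod_{j'}|\zeta_l-\alpha_{j'}|\ \prod_{l'}|\zeta_{l'}-\alpha_j|}{|\zeta_l-\alpha_j|\ \prod_{l'\ne l}|\zeta_l-\zeta_{l'}|\ \prod_{j'\ne j}|\alpha_j-\alpha_{j'}|},$$
where $j'$ ranges over $\mathcal J$. All differences $|\zeta_l-\alpha_j|$ lie in $[1,5]$. Each of the two products in the denominator is at least
$$(16J)^{-J}\min_i i!\,(J-i)!\ge(32e)^{-J}.$$
The entries of the inverse are therefore at most $e^{CJ}$ in absolute value.

Let $a=\sum_l\vartheta_l\,a(\zeta_l)$. Its coefficient on $\phi_j$ is $\gamma_j\sum_l\vartheta_l/(\zeta_l-\alpha_j)$, which is at most $2\|a\|$ in absolute value by (7). Inverting the Cauchy matrix gives
$$\sum_l|\vartheta_l|\le\sqrt d\,e^{CJ}\|a\| .$$
In particular, the $J+1$ vectors $a(\zeta_l)$ are independent. On their span, (10) and the triangle inequality give
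$$Q_t(a)\le Cd^5\delta^{-2}e^{CJ}r_t^2\|a\|^2\le e^{\kappa J}r_t^2\|a\|^2 \tag{13}$$
for an absolute constant $\kappa\ge1$. The last step uses $J\ge\sqrt d=\log(1/\delta)$. Let $\mathcal E_J$ be a $J$-dimensional subspace of this span orthogonal to $\nu$. It does not depend on $t$.

*Step 6: conclusion.* Restrict the forms $Q_t$ to $\nu^\perp$. They decrease by forms of rank at most one, because $W_t$ gains at most one dimension at a time.

For $a\perp\nu$, the projection onto $\nu^\perp\otimes F_t^\perp$ annihilates $W_t+\nu\otimes\mathbb R^M$ and sends $a\otimes v$ to $a\otimes\Pi_tv$. Hence $Q_t(a)\ge r_t^2\|a\|^2$, which is hypothesis (a) of Lemma 3.4. Hypothesis (b) is (13), with $J_0=\lceil\sqrt d\rceil$ and $J_1=d/(12\kappa)$.

Since $W_0=\{0\}$, we have $Q_0(a)=\|v\|^2\|a\|^2$ on $\nu^\perp$. By (7) and (13),
$$r_0^2\ge e^{-\kappa J_0}/200^2\ge e^{-d}\ge e^{-\ell}.$$
Thus $r_n^2\le e^{-2\ell}\le e^{-\ell}r_0^2$. Also $\ell\ge d=12\kappa J_1$. For large $d_0$, Lemma 3.4 yields
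$$2N=n\ge\frac\ell{96\kappa}\log_4\frac{d}{12\kappa\lceil\sqrt d\rceil}\ge c\,\ell\log d .$$

### C.4. Large Ridge Dimension and Passage to Densities

Suppose $d>\ell$, and take $\epsilon_0$ small enough that $\lfloor\ell\rfloor\ge d_0$. Use the instance of order $\lfloor\ell\rfloor$ with the same $M$. Add $d-\lfloor\ell\rfloor$ coordinates $x'$ and subtract $\|x'\|^2/2$. The new Hessian eigenvalues equal $-1$, so they join the top group, and the resulting function lies in $\mathcal P_{d,D}$. Its ridge points in the unit ball project to ridge points of the original instance in the unit ball. Each query is simulated by one query to that instance. Hence $N\ge c\,\ell\log\lfloor\ell\rfloor$.

Finally, write $P_T$ for any of the instances above. Let $\chi\ge0$ be a smooth cutoff equal to one near $B$ and supported in $\{\|x\|<2\}$. When $\max_j\|T_j\|\le3$, the function $\chi\cdot(40+P_T)$ is nonnegative. Add to it a translate of $\chi\cdot(40+P_{-T})$ with disjoint support.

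Since $P_T$ is affine in $T$, the integral of the sum does not depend on $T$. The sum is therefore a known multiple of a smooth, compactly supported density. It equals $40+P_T$ near $B$, and a query anywhere is still answered by two probes. All the preceding bounds apply to it. This completes the proof of Theorem 3.3. ∎

### C.5. Verification of Remark 3.2

For the stated $d$ and $D$, we have $dD^{3/2}\tau=o(1)$. The inequalities in (A2–3) of Zhang and Chen (2021) thus hold on $B$ with $\beta_0=1$ and $\beta_1=1/2$.

The step sizes allowed in their (A4) are at most $1/(4D)\le L^{-2}$. By (2) with $e_s=0$, the SCGA path from $x^{(t)}$ to its limit $x^*$ has length at most $4\|G_d(x^{(t)})\|\le C\|x^{(t)}-x^*\|$. Each step lies in the range of $U_d$ at its starting point, and $U_d$ is $\tau$-Lipschitz on $B$. Summing the steps, as in their Appendix E, gives
$$\|(I_D-U_d(x^{(t)}))(x^*-x^{(t)})\|\le C\tau\|x^*-x^{(t)}\|^2 .$$
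Since $\|\nabla P\|\le13$ and $\tau=o(1)$, both inequalities in (A4) follow.

## Appendix D: Proof of Theorem 4.1

(a) Choose a parallel orthonormal frame along the broken geodesic through the iterates. In this frame, stored vectors are constant between refreshes. Along a step with velocity $w$,
$$(\operatorname{grad}f)'=\mathcal Hf\,w,\qquad\|(\mathcal Hf)'\|\le\|\bar\nabla^3f\|\,\|w\|,$$
where $\bar\nabla$ is the Riemannian connection. These are the only differential relations used in Appendix A, and its Lipschitz bounds are applied only along the path of the iterates. Differences of parallel transported gradients approximate Hessian–vector products with the same error as before. The proofs of Proposition 3.1 and Theorem 3.2 therefore apply in this frame.

(b) On the sphere of radius $1/\rho$, parametrize the hemisphere centered at the initial point by its orthogonal projection $x\in\mathbb R^q$. This projection is $1$-Lipschitz, so it maps $\underline B$ into $B$. Let $f=P(x)$, with $P$ from (1) and $M=q-d$.

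The metric $\mathsf g$ has inverse $I_q-\rho^2xx^T$, and its Christoffel symbols are $\rho^2x_k\mathsf g_{ij}$. Hence
$$\operatorname{grad}f=(I_q-\rho^2xx^T)\nabla P,\qquad \mathcal Hf=\tilde H-\rho^2(x^T\nabla P)I_q,$$
where $\tilde H=(I_q-\rho^2xx^T)\nabla\nabla P$. A directional query is thus simulated by one Euclidean query.

On $B$, the tensor $\mathsf g-I_q$, the Christoffel symbols and their first derivatives have operator norm $O(\rho^2)$, with absolute constants. The first three covariant derivatives of $f$ therefore differ from the Euclidean derivatives of $P$ by $O(\rho^2)$. Since $\rho\le1/d$, conditions (B1–4) hold for large $d_0$.

Fix a realization as in Appendix C.1, and let $x^*=(u,v)$ be the coordinates of a ridge point in $\underline B$ within $\epsilon$ of the output. The matrices $\mathcal Hf$ and $\tilde H$ have the same eigenvectors in the same order. The matrix $\tilde H$ is self-adjoint for $\mathsf g$, so its eigenvalues are real. It is within $\tau'=\tau+7\rho^2$ of $H_0$, and $d^{3/2}\tau'=o(1)$. By the Bauer–Fike theorem and continuity of the spectrum, its top eigenvalues $-\alpha_j$ satisfy $|\alpha_j-1-j/d|\le\tau'$.

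Normalize its eigenvectors $\psi_j$ to Euclidean length one. Step 1 of Appendix C.3 now applies with $\tau'$ in place of $\tau$ and $\operatorname{grad}f$ in place of $\nabla P$. It yields (7), (8) and (9), with
$$\sigma_j=-\rho^2(x^*)^T\nabla\nabla P(x^*)\psi_j,\qquad\sigma_0=-\rho^2(x^*)^T\nabla P(x^*).$$
These numbers have absolute value at most one. Steps 2–6 then give $N\ge c\,\ell\log d$.

To obtain a density, use the cutoff of Appendix C.4 and place the copy with $-T$ in the opposite hemisphere. ∎
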